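\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rank}

\title{Causal Discovery via the Rank of the Quantile Partial Effect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Quantile Partial Effect (QPE) is the derivative of a conditional quantile with respect to the covariates. Chen, Sun and Du showed that it identifies the effect variable when it lies in the span of $k$ known basis functions and an asymmetry assumption holds. For a fixed mechanism, they bounded by $k+2$ the dimension of the set of cause densities that admit a backward model. We remove the need to know either the basis or $k$. For every smooth positive conditional density that depends on the cause, the cause densities whose backward QPE lies in \emph{some} $k$-dimensional space form a set of dimension at most $3k$, and this bound is attained for every $k$. For a known basis, we show that the dimension does not grow with $k$: it is always at most $5$, and under a non-resonance condition it is at most $3$, which is attained. Dimensions are counted locally in the cause variable, and no tail conditions are imposed. Consequently, for generic noise distributions, the whole causal graph is identifiable among all models whose QPEs have finite rank.
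\end{abstract}

\section{Introduction}

Conditional independences determine a causal graph only up to Markov equivalence. Functional Causal Models (FCMs) orient the remaining edges by restricting the mechanisms. For Additive Noise Models (ANM), \citet{Hoyer2008} fixed the mechanism and the noise, and showed that the log-densities of the cause that admit a backward model lie in a three-dimensional space. \citet{Zhang2009} classified the exceptions for Post-Nonlinear (PNL) models. For Heteroscedastic Noise Models (HNM), \citet{Immer2023} and \citet{Strobl2023} derived differential equations that every exception satisfies. Such bivariate conditions extend to graphs when they are assumed for suitable conditional distributions \citep{Peters2014,Xia2026}.

\citet{Xi2025} placed these models in one framework through causal velocity. \citet{Chen2025} identified causal velocity with the Quantile Partial Effect (QPE), and studied QPEs in the span of $k$ known functions. They characterized this property by a Wronskian (their Theorem 3.6), and identified the effect by assuming that the Wronskians of the other variables do not vanish (Corollary 3.8). Under regularity conditions, they bounded the dimension of the bivariate exceptions by $k+2$ (Corollary 4.2). This framework also underlies the identifiability theorem of \citet{Chen2026}, which treats four mechanism families under additional identifiability conditions. Two questions remain. First, a known basis excludes PNL models with an unknown link, as well as bases learned from data; \citet{Chen2025} leave the removal of this assumption to future work. Second, the bound $k+2$ suggests that each added basis function enlarges the exceptional set, but no matching examples are given.

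This work answers both questions. We use the \emph{rank} of the QPE (Definition~\ref{def:rank}), which involves no basis. The cause densities with backward rank at most $k$ form a set of dimension at most $3k$, although the backward basis is now an infinite-dimensional unknown (Theorem~\ref{thm:unknown}). For a known basis, the dimension is at most $5$ whatever $k$ is, and at most $3$ in the non-resonant case (Theorem~\ref{thm:known}). A single ANM attains both $3k$ and $3$ (Theorem~\ref{thm:sharp}).

In the multivariate case, we prove that for generic noise every variable with a child has a QPE of infinite rank given the other variables (Theorem~\ref{thm:multi}). The asymmetry between causes and effects thus becomes a conclusion, valid for all bases at once. When the mechanisms have finite rank, it identifies the full graph (Corollary~\ref{cor:dag}).

\section{Preliminaries}
\label{sec:prelim}

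\paragraph{Notation and General Assumptions}
Intervals are nonempty and open, and an interval is \emph{rational} if its endpoints are. Unless stated otherwise, densities are positive and $C^2$, and conditional distribution functions are $C^1$. For a single conditioning variable or a vector $\bm X$ of them, the QPE of $Y$ given $\bm X$ is
\[
\bm\psi_{Y\mid\bm X}(y\mid\bm x)=-\nabla_{\bm x}F_{Y\mid\bm X}(y\mid\bm x)\big/p_{Y\mid\bm X}(y\mid\bm x).
\]
It is the gradient of the conditional quantile passing through $(\bm x,y)$ \citep[Proposition 3.2]{Chen2025}. Its components are written $\psi_{Y\mid\bm X,i}$.

\paragraph{Bivariate Models}
We fix a positive $C^2$ kernel $K(x,y)=p_{Y\mid X}(y\mid x)$ on $\R^2$ and an interval $I\subseteq\R$, called the \emph{window}. A cause distribution $P_X$ is \emph{admissible} if it has a positive $C^1$ density $q$ on $I$, the marginal $m(y)=\int K(x,y)\,P_X(\mathrm dx)$ is finite, and
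\[
F_{X\mid Y}(x\mid y)=\frac1{m(y)}\int_{-\infty}^xK(t,y)\,P_X(\mathrm dt)
\]
is differentiable in $y$ for $x\in I$. Then the backward QPE $\psi_{X\mid Y}$ is defined on $I\times\R$. Outside $I$, the distribution $P_X$ need not have a density. The choice $I=\R$ gives the usual setting. Our upper bounds do not use the normalization of $K$ in $y$.

\paragraph{Structural Causal Models}
A Structural Causal Model (SCM) consists of equations $X_i=f_i(\bm P_i,U_i)$, $i=1,\dots,d$, with independent noises $U_i$. Here $\bm P_i$ is the set of parents of $X_i$ in a directed acyclic graph $\mathcal G$. A \emph{causal order} is a topological order of $\mathcal G$. A set of variables is \emph{ancestral} if it contains the parents of all its members.

\section{QPE Rank for Causal Discovery}
\label{sec:rank}

\subsection{Definition of QPE Rank and Exceptional Sets}
\label{ssec:def}

\begin{definition}[QPE Rank]
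\label{def:rank}
$\rk\bm\psi_{Y\mid\bm X}$ is the dimension of the span of the functions $\psi_{Y\mid\bm X,i}(\cdot\mid\bm x)$, taken over all $i$ and $\bm x$.
\end{definition}

The rank is at most $k$ exactly when the finite span assumption of \citet{Chen2025} holds for some basis of size $k$. By their Table 1, ANM and PNL-ANM have rank at most $1$, while HNM and PNL-HNM have rank at most $2$, whatever the link function.

Let $\cE_k$ be the set of densities $q$ on $I$ that come from an admissible $P_X$ whose backward QPE has rank at most $k$ on $I\times\R$. For $C^1$ functions $\bm\phi=(\phi_1,\dots,\phi_k)$ on $I$, define $\cE_{\bm\phi}\subseteq\cE_k$ by the stronger requirement that $\psi_{X\mid Y}(\cdot\mid y)\in\spn(\bm\phi)$ for all $y$. These sets need not be manifolds, so we specify how their parameters are counted.

\begin{definition}[Dimension]
\label{def:dim}
An \emph{$n$-dimensional chart} is a function $\tilde q:\Theta\times I'\to\R$, where $\Theta\subseteq\R^n$ is open, $I'\subseteq I$ is an interval, and each $\tilde q(\cdot,x)$ is $C^1$. It \emph{covers} $q$ if $q$ is a constant multiple of some $\tilde q(\theta,\cdot)$ on $I'$. For a set $\cE$ of positive functions on $I$, $\dim\cE$ is the least $n$ such that countably many charts of dimension at most $n$ cover all members of $\cE$.
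\end{definition}

The count is local in $x$, which lets us avoid assuming that solutions of differential equations continue uniquely through singular points. An analytic $q$ is determined on all of $I$, up to a constant factor, by a chart and a parameter. The constant factor is not counted. In this convention the bounds of \citet{Hoyer2008} and \citet{Chen2025} read $2$ and $k+1$.

A random positive function $q$ is \emph{diffuse} if $(q(x_l)/q(x_0))_{l=1}^N$ has a Lebesgue density for all $N$ and all distinct $x_0,\dots,x_N$. An example is $q\propto q_0e^Z$, where $q_0$ is fixed and $Z$ is a Gaussian process with nonsingular finite-dimensional covariances. An \emph{$N$-parameter model} is a positive analytic function $q_\theta(x)$ on $\Theta\times I$, with $\Theta\subseteq\R^N$ open and connected, such that $q_\theta,\partial_{\theta_1}q_\theta,\dots,\partial_{\theta_N}q_\theta$ are linearly independent for some $\theta$.

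\begin{restatable}[Finite-Dimensional Sets are Negligible]{proposition}{propnull}
\label{prop:null}
Let $\dim\cE\le n<\infty$. \textbf{(i)} A diffuse $q$ almost surely lies outside $\cE$. \textbf{(ii)} In an $N$-parameter model with $N>n$, we have $q_\theta\notin\cE$ for almost every $\theta$.
\end{restatable}

\subsection{Cause-Effect Identifiability without a Known Basis}
\label{ssec:unknown}

\begin{assumption}
\label{assum:dep}
$\partial_x\partial_y\log K$ is not identically zero on $I\times\R$.
\end{assumption}

For a conditional density, this says only that the law of $Y$ given $X=x$ is not the same for all $x\in I$. It cannot be dropped, since independent variables have zero QPE in both directions.

Consider the following functions of $x\in I$, indexed by $y$:
\[
W_y=q\,\psi_{X\mid Y}(\cdot\mid y),\quad a_y=\partial_x\log K(\cdot,y),\quad g_y=\partial_y\log K(\cdot,y),\quad G_y=s(y)-g_y,
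\]
where $s=m'/m$. The functions $a_y$ and $g_y$ depend only on the kernel. The continuity equation of \citet{Xi2025} and \citet{Chen2025} is linear in $(W_y,q)$ once $s(y)$ is given:

\begin{restatable}{lemma}{lemflux}
\label{lem:flux}
For admissible $P_X$, the marginal $m$ is differentiable, each $W_y$ is $C^1$, and $W_y'+a_yW_y=q\,G_y$ on $I$.
\end{restatable}

Finite rank gives linear relations among the $W_y$. Differentiating such a relation expresses $q$ through the $W_y$, unless the $G_y$ satisfy the same relation. The main step is to show that this cannot happen for every relation. From now on, a subscript $j$ abbreviates $y_j$.

\begin{restatable}{lemma}{lemkey}
\label{lem:key}
Suppose that Assumption~\ref{assum:dep} holds and that $\psi_{X\mid Y}$ has rank at most $k$ on $I\times\R$. Then there are $1\le r\le k$, rational numbers $y_0,\dots,y_r$, real numbers $c_1,\dots,c_r$, and a subinterval of $I$ on which $W_0=\sum_{j=1}^rc_jW_j$, while neither $W_0$ nor $\Delta=G_0-\sum_{j=1}^rc_jG_j$ has a zero.
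\end{restatable}

This closes a linear system for $W_1,\dots,W_r$ in which no basis function appears. Its parameters are $r$ coefficients $c_j$, $r+1$ values $s(y_j)$, and $r-1$ ratios of initial values.

\begin{restatable}[Identifiability of QPE with Finite Rank]{theorem}{thmunknown}
\label{thm:unknown}
Under Assumption~\ref{assum:dep}, $\dim\cE_k\le3k$ for every $k\ge1$.
\end{restatable}

\begin{corollary}[Cause-Effect Identifiability by QPE Rank]
\label{cor:bi}
Let Assumption~\ref{assum:dep} hold, and let $P_X$ be a random admissible distribution with diffuse $q$. Then $\rk\psi_{X\mid Y}=\infty$ almost surely. In particular, if $\rk\psi_{Y\mid X}<\infty$, then almost surely the effect is the only variable whose QPE has finite rank.
\end{corollary}

\paragraph{Proof} Apply Proposition~\ref{prop:null}(i) to each of the countably many sets $\cE_k$. \qed

\medskip
Theorem~\ref{thm:unknown} puts no structural restriction on the forward model. For example, it bounds by $6$ the dimension of the cause densities that admit any backward PNL-HNM, with link, location, scale and noise all free. It also gives a population-level guarantee for the low-rank test of \citet[Appendix D.1]{Chen2025}, which learns its basis from the data.

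\section{Sharp Bounds for Bivariate Causal Discovery}
\label{sec:bi}

\subsection{A Bound Independent of the Number of Basis Functions}
\label{ssec:known}

For a known basis, Lemma~\ref{lem:flux} at one value of $y$ determines $q'/q$ from $k+1$ numbers, which recovers the earlier bound. A second value of $y$ removes all but a bounded number of these parameters.

\begin{definition}[Non-Resonance]
The pair $(K,\bm\phi)$ is \emph{non-resonant} if there are $y_1,y_2$ and an interval $I_1\subseteq I$ such that: \textbf{(i)} $\partial_x\partial_y\log K(x,y_i)\ne0$ for $x\in I_1$ and $i=1,2$; \textbf{(ii)} on no subinterval of $I_1$ is $K(\cdot,y_1)/K(\cdot,y_2)$ a quotient of two members of $\spn(\bm\phi)$.
\end{definition}

This condition does not involve the cause distribution. For instance, a Gaussian ANM with a nonconstant polynomial mean is non-resonant with every polynomial basis.

\begin{restatable}[Dimension for a Known Basis]{theorem}{thmknown}
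\label{thm:known}
Let Assumption~\ref{assum:dep} hold, and let $\bm\phi$ consist of $k$ functions of class $C^1$. Then: \textbf{(i)} $\dim\cE_{\bm\phi}\le\min(k+1,5)$; \textbf{(ii)} if $(K,\bm\phi)$ is non-resonant, $\dim\cE_{\bm\phi}\le\min(k+1,3)$.
\end{restatable}

If the basis is analytic, the parameters in the proof determine $q$ up to a constant factor on all of $I$, and not only on a subinterval. By Proposition~\ref{prop:null}(ii), in any six-parameter model for the cause, almost no member admits a backward QPE in a given finite span, however large that span is. Four parameters suffice in the non-resonant case.

\subsection{Attaining the Bounds}
\label{ssec:sharp}

\begin{restatable}[Sharpness]{theorem}{thmsharp}
\label{thm:sharp}
Consider the ANM $Y=-\log(1+X^2)+U$ with $p_U(u)=\exp(u-e^u)$, and let $k\ge1$. \textbf{(i)} For $I=(1,\infty)$, $\dim\cE_k=3k$. \textbf{(ii)} For $I=(1,\infty)$, there is a non-resonant basis of size $k$ with $\dim\cE_{\bm\phi}=\min(k+1,3)$. \textbf{(iii)} For $I=\R$, the analytic members of $\cE_k$ form a set of dimension at least $3k-2$.
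\end{restatable}

Part (iii) shows that the coefficient $3$ in Theorem~\ref{thm:unknown} is optimal even for positive analytic densities on $\R^2$. In the worst case, the dimension is therefore bounded for a known basis and linear in $k$ for an unknown one.

\section{QPE Rank for Multivariate Causal Discovery}
\label{sec:multi}

We now fix the mechanisms of an SCM and draw its noise densities at random.

\begin{assumption}
\label{assum:scm}
Each $f_i(\bm p_i,\cdot)$ is a bijection of $\R$. Its inverse $u_i(\bm p_i,x_i)$ is $C^3$, satisfies $\partial_{x_i}u_i>0$, and has $\partial_{x_j}u_i\not\equiv0$ for every parent $X_j$.
\end{assumption}

\begin{assumption}
\label{assum:noise}
The densities $p_{U_1},\dots,p_{U_d}$ are independent and diffuse, and the general assumptions of Section~\ref{sec:prelim} hold almost surely.
\end{assumption}

Since $F_{X_i\mid\bm P_i}=F_{U_i}\circ u_i$, the QPE of a mechanism is $-\nabla_{\bm p_i}u_i/\partial_{x_i}u_i$. Its rank does not depend on the noise. In contrast, the QPE of a variable given a set containing one of its children does depend on that variable's noise.

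\begin{restatable}[Non-Leaf Variables have Infinite Rank]{theorem}{thmmulti}
\label{thm:multi}
Under Assumptions~\ref{assum:scm} and~\ref{assum:noise}, the following holds almost surely. For every ancestral set $\bm S$ and every $X_i\in\bm S$ with a child in $\bm S$, we have $\rk\bm\psi_{X_i\mid\bm S\setminus X_i}=\infty$.
\end{restatable}

\begin{restatable}[Graph Identifiability by QPE Rank]{corollary}{cordag}
\label{cor:dag}
Let Assumptions~\ref{assum:scm} and~\ref{assum:noise} hold, and let every mechanism have finite QPE rank. Almost surely: \textbf{(i)} an order is causal if and only if each variable has finite QPE rank given its predecessors; \textbf{(ii)} every SCM that satisfies Assumption~\ref{assum:scm}, has mechanisms of finite rank, and generates the same distribution has graph $\mathcal G$.
\end{restatable}

The ranks and bases may differ between nodes and between competing models, and none of them needs to be known. As in \citet{Peters2014}, the proof reduces to two variables by conditioning. Here the bivariate condition is proved to hold almost surely, rather than assumed.

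\section{Conclusion}

For generic noise, finite QPE rank identifies causal directions and causal graphs without a prescribed basis. The exceptional cause densities have dimension at most $3k$ at rank $k$, and bounded dimension for any fixed basis. Some constants remain open. We do not know whether $5$ can be lowered to $3$ for resonant pairs. The examples attaining $3k$ and $3$ use a half-line window; for $I=\R$, we place the largest possible value of $\dim\cE_k$ between $3k-2$ and $3k$. All results concern the population distribution. Finite-sample guarantees would also require a lower bound on the distance of the backward QPE from functions of low rank.

\appendix

\section{Discussion on QPE Rank and Identifiability}

\subsection{Tools}

\paragraph{Rigid intervals}
Let $\cV$ be a finite-dimensional space of real continuous functions. An interval $I'$ is \emph{rigid} for $\cV$ if the restrictions of $\cV$ to all subintervals of $I'$ have the same dimension. Every interval contains a rational rigid interval: take a subinterval on which this dimension is least, and shrink it. We regard $\cV$ as a space of functions on $I'$, and write $\cV^\CC$ for its complexification. A member of $\cV^\CC$ that vanishes on a subinterval is then zero. This has three consequences, the last two for $C^1$ functions.
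\begin{itemize}
\item[(R1)] A nonzero $v\in\cV^\CC$ is nonzero on a dense set. Its product with any nonzero continuous function is therefore nonzero.
\item[(R2)] If $A,B$ are continuous and $A\not\equiv0$, the solutions $v\in\cV^\CC$ of $Av'=Bv$ form a space of dimension at most one. Indeed, this holds on a subinterval where $A$ has no zero.
\item[(R3)] Write $\{v,e\}=v'e-ve'$. By (R2), $\{v,e\}=0$ for $v,e\in\cV^\CC$ if and only if they are linearly dependent.
\end{itemize}
Convergence in $\cV^\CC$ implies pointwise convergence of the functions and, in the $C^1$ case, of their derivatives.

\paragraph{Algebraic geometry}
An identity between functions of $x$ that is polynomial in finitely many coefficients defines an algebraic set, with one equation for each $x$. We use basic dimension theory and the following results.
\begin{itemize}
\item[(G1)] Chevalley's theorem: a polynomial image of a complex constructible set is constructible. A constructible subset of $\CC$ is finite or cofinite, so a bounded constructible subset of $\CC^n$ is finite.
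\item[(G2)] A semialgebraic set whose fibers under a projection to $\R^2$ have dimension at most $n$ has dimension at most $n+2$. A semialgebraic set of dimension $n$ is a finite union of $C^1$ images of open cubes of dimension at most $n$ \citep[Chapter 2]{BCR}.
\item[(G3)] If $S$ is a normal complex projective variety of dimension at least two and $L$ is an ample line bundle on $S$, then $H^1(S,L^{-1})=0$ \citep{Mumford1967}.
\end{itemize}
Result (G3) is needed only for the constant $5$. Our use of bilinear maps without zero divisors to bound dimensions is in the spirit of Hopf's classical lemma on such maps.

\subsection{Proofs for Section~\ref{sec:rank}}

\propnull*
\begin{proof}
It suffices to treat one chart $\tilde q$, with interval $I'$. For $N>n$ and distinct $x_0,\dots,x_N\in I'$, put $R(q)=(q(x_l)/q(x_0))_{l=1}^N$. If the chart covers $q$, then $R(q)$ lies in the image of the open set $\{\theta:\tilde q(\theta,x_0)\ne0\}$ under the $C^1$ map $\theta\mapsto R(\tilde q(\theta,\cdot))$. This image is a $\sigma$-compact null set in $\R^N$, which proves (i).

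For (ii), take $\theta$ at which $q_\theta$ and its $N$ parameter derivatives are independent. By analyticity they are independent on $I'$, so we can choose $x_0,\dots,x_N\in I'$ at which their matrix of values is nonsingular. The Jacobian determinant of $\theta\mapsto R(q_\theta)$ is then nonzero at this $\theta$. Being analytic, it is nonzero almost everywhere. Hence preimages of null sets are null.
\end{proof}

\lemflux*
\begin{proof}
For $x_0,x\in I$,
\[
F_{X\mid Y}(x\mid y)-F_{X\mid Y}(x_0\mid y)=\frac1{m(y)}\int_{x_0}^xq(t)K(t,y)\,\mathrm dt.
\]
When $x>x_0$, the left side and the integral are positive and differentiable in $y$, so $m$ is differentiable. By definition, $KW_y=-m\,\partial_yF_{X\mid Y}$. Differentiating the display in $y$ therefore gives
\[
K(x,y)W_y(x)-K(x_0,y)W_y(x_0)=\int_{x_0}^xq(t)\big(s(y)K(t,y)-\partial_yK(t,y)\big)\,\mathrm dt.
\]
Now differentiate in $x$ and divide by $K$.
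\end{proof}

\lemkey*
\begin{proof}
Choose a rectangle $I_0\times J_0\subseteq I\times\R$ on which $\partial_ya_y=g_y'$ has no zero. Shrink $I_0$ so that it is rigid for $\spn\{W_y:y\in J_0\cap\mathbb Q\}$, and restrict all functions to $I_0$. For $y\in J_0$, the function $W_y$ vanishes on no subinterval. Otherwise $G_y$ would vanish there by Lemma~\ref{lem:flux}, whereas $G_y'=-g_y'\ne0$.

Choose rational $y_1,\dots,y_r\in J_0$ such that $W_1,\dots,W_r$ is a basis of this span. Then $1\le r\le k$, and for rational $y\in J_0$ we have $W_y=\sum_j\gamma_j(y)W_j$ with $\gamma(y)\ne0$. It suffices to find one such $y$ with $G_y\not\equiv\sum_j\gamma_j(y)G_j$. We can then take $y_0=y$ and $c=\gamma(y)$, and shrink the interval.

Suppose instead that $G_y=\sum_j\gamma_j(y)G_j$ for every rational $y\in J_0$. Subtracting the corresponding equations of Lemma~\ref{lem:flux} gives
\begin{equation}
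\label{eq:degenerate}
a_y\sum_j\gamma_j(y)W_j=\sum_j\gamma_j(y)\,a_jW_j.
\end{equation}
Moreover, $g_y'$ lies in $\mathcal A=\spn(g_1',\dots,g_r')$ for rational $y\in J_0$, and hence for all $y\in J_0$ by continuity. Integrating $\partial_ya_y=g_y'$ shows that $a_y-a_1\in\mathcal A$.

Let $T$ be the set of $\alpha\in\mathcal A^\CC$ for which some $\gamma\in\CC^r\setminus\{0\}$ satisfies
\[
(a_1+\alpha)\sum_j\gamma_jW_j=\sum_j\gamma_ja_jW_j.
\]
It is constructible by (G1). It is also bounded. Otherwise, take a sequence of solutions with $\|\alpha\|\to\infty$ and $\|\gamma\|=1$, divide by $\|\alpha\|$, and pass to a convergent subsequence. The limit is $\hat\alpha\sum_j\hat\gamma_jW_j=0$ with $\hat\alpha\ne0$ and $\hat\gamma\ne0$, contradicting (R1). Thus $T$ is finite.

By Equation~\ref{eq:degenerate}, however, $T$ contains $a_y-a_1$ for every rational $y\in J_0$. These functions are distinct, because $a_y(x)$ is strictly monotonic in $y$. This is a contradiction.
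\end{proof}

\thmunknown*
\begin{proof}
Let $q\in\cE_k$, and take the data of Lemma~\ref{lem:key}. Choose a rational interval $I'$ whose closure lies in the subinterval given there. From the equation of Lemma~\ref{lem:flux} at $y_0$, subtract $c_j$ times the equation at $y_j$ for each $j$. The derivatives cancel, leaving $q\Delta=\sum_jc_j(a_0-a_j)W_j$. With $\sigma_j=s(y_j)$, the functions $w_j=W_j$ and $\tilde q=q$ therefore solve
\begin{equation}
\label{eq:system}
w_j'=-a_jw_j+(\sigma_j-g_j)\,\tilde q\quad(1\le j\le r),\qquad
\tilde q=\frac{\sum_{l=1}^rc_l(a_0-a_l)\,w_l}{\sigma_0-g_0-\sum_{l=1}^rc_l(\sigma_l-g_l)}.
\end{equation}
Let $x_*$ be the midpoint of $I'$. Since $q(x_*)>0$, some $W_i(x_*)$ is nonzero. After dividing the solution by this number, we have $w_i(x_*)=1$.

Now fix $r$, $y_0,\dots,y_r$, $I'$ and $i$, for which there are countably many choices. The pairs $(c,\sigma)\in\R^r\times\R^{r+1}$ for which the denominator in Equation~\ref{eq:system} has no zero on $\overline{I'}$ form an open set. On this set, Equation~\ref{eq:system} is a homogeneous linear system for $w$, with coefficients continuous in $x$ and smooth in $(c,\sigma)$. Its solution exists on $I'$, is unique, and depends smoothly on $(c,\sigma)$ and on the $r-1$ free initial values. Thus $\tilde q$ is a chart of dimension $3r\le3k$, and these charts cover $\cE_k$.
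\end{proof}

\section{Discussion on the Sharp Bounds}

\subsection{Proofs for Section~\ref{ssec:known}}

In the next two lemmas, $\cV_1$ and $\cV_2$ are finite-dimensional spaces of real $C^1$ functions on an interval that is rigid for $\cV=\cV_1+\cV_2$. We fix a Hermitian inner product on $\cV^\CC$. Dimensions in these lemmas are those of complex algebraic varieties.

\begin{lemma}
\label{lem:curve}
Let $\Gamma\not\equiv0$ be a continuous complex function. Then
\[
M(\Gamma)=\big\{[v]\in\mathbb P(\cV^\CC):\ \{e,v\}=\Gamma v\text{ for some }e\in\cV^\CC\big\}
\]
is a closed algebraic set of dimension at most one.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be a finite-dimensional space containing all the functions $\{e,v\}$ and $\Gamma v$. For $v\ne0$, the linear map $e\mapsto\{e,v\}$ has kernel $\CC v$ by (R3). Its rank is thus independent of $v$, so $M(\Gamma)$ is defined by the vanishing of minors and is closed.

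Suppose that an irreducible component has dimension at least two. Let $S$ be its normalization, and let $L$ be the pullback of $\mathcal O(1)$. It is ample, since normalization is a finite map. The fiber of $L^{-1}$ above $[v]$ is $\CC v$, so there is an exact sequence of vector bundles
\[
0\longrightarrow L^{-1}\longrightarrow\cV^\CC\otimes\mathcal O_S\longrightarrow\mathcal Q\longrightarrow0.
\]
The rule $e\mapsto(v\mapsto\{e,v\})$ is injective on each fiber of $\mathcal Q$, and embeds $\mathcal Q$ as a subbundle of $\mathcal T\otimes L$. The section $v\mapsto\Gamma v$ of $\mathcal T\otimes L$ lies in this subbundle at every point. It is therefore a regular section of $\mathcal Q$. By (G3), it lifts to a section of $\cV^\CC\otimes\mathcal O_S$, which is constant because $S$ is projective and irreducible.

Hence a single $e$ satisfies $ev'=(e'-\Gamma)v$ for all $[v]$ in the component. We have $e\ne0$, because $\Gamma v\ne0$ by (R1). By (R2), the component is a point, a contradiction.
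\end{proof}

\begin{lemma}
\label{lem:pairs}
Let $\Gamma_1,\Gamma_2$ be continuous, and let $Z$ be the set of linearly independent pairs $(v_1,v_2)\in\cV_1^\CC\times\cV_2^\CC$ with
\begin{equation}
\label{eq:pair}
\{v_1,v_2\}=\Gamma_1v_2-\Gamma_2v_1.
\end{equation}
Then: \textbf{(a)} $\dim Z\le1$ if $\cV_1\cap\cV_2=\{0\}$; \textbf{(b)} $\dim Z\le3$ in all cases.
\end{lemma}

\begin{proof}
\textbf{(a)} Suppose that an irreducible component $Z'$ has dimension at least two. For fixed $v_1\ne0$, the difference $\delta$ of two solutions $v_2$ satisfies $v_1\delta'=(v_1'-\Gamma_1)\delta$. By (R2), these solutions lie on an affine line. Thus $v_1$ is not constant on $Z'$, and by symmetry neither is $v_2$.

Some linear coordinate of $v_1$ and some linear coordinate of $v_2$ are then algebraically independent on $Z'$. If not, fix nonconstant coordinates $\xi$ of $v_1$ and $\eta$ of $v_2$. All coordinates of $v_2$ would be algebraic over $\CC(\xi)$, and all coordinates of $v_1$ over $\CC(\eta)$, giving $\dim Z'=1$.

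By (G1), the image of $Z'$ under two such independent coordinates contains a nonempty Zariski open subset of $\CC^2$. So there is a sequence in $Z'$ along which both $\|v_1\|$ and $\|v_2\|$ tend to infinity. Divide Equation~\ref{eq:pair} by $\|v_1\|\|v_2\|$ and pass to a subsequence. The limit is $\{\hat v_1,\hat v_2\}=0$ for unit vectors $\hat v_i\in\cV_i^\CC$. They are proportional by (R3), contradicting $\cV_1^\CC\cap\cV_2^\CC=\{0\}$.

\textbf{(b)} We may enlarge both spaces to $\cV$. Applying the same invertible $2\times2$ matrix to $(v_1,v_2)$ and $(\Gamma_1,\Gamma_2)$ multiplies both sides of Equation~\ref{eq:pair} by its determinant. If $\Gamma_1,\Gamma_2$ are linearly dependent, we may therefore assume $\Gamma_2=0$. If also $\Gamma_1=0$, then $Z$ is empty by (R3). Otherwise $[v_2]\in M(\Gamma_1)$, so $v_2$ lies in a cone of dimension at most two. It determines $v_1$ modulo $\CC v_2$, and so $\dim Z\le3$.

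Now let $\Gamma_1,\Gamma_2$ be independent. Let $Z_\infty$ be the intersection of the projective closure of $Z$ with the hyperplane at infinity. It suffices to show $\dim Z_\infty\le2$. The Zariski and Euclidean closures of $Z$ agree. Each point of $Z_\infty$ is thus represented by a limit of $(v_1,v_2)/R$ along a sequence in $Z$ with $R=\|(v_1,v_2)\|\to\infty$. Dividing Equation~\ref{eq:pair} by $R^2$ and using (R3), we see that the limit is $(c_1v,c_2v)$ with $v\ne0$ and $(c_1,c_2)\ne0$. We claim that
\begin{equation}
\label{eq:boundary}
[v]\in M(c_1\Gamma_2-c_2\Gamma_1).
\end{equation}
The set $M(\Gamma)$ is unchanged when $\Gamma$ is multiplied by a nonzero constant. By symmetry and rescaling of $v$, we may assume $c_1=1$. Along the sequence, write $v_2=tv_1+e$ with $e\perp v_1$. Then $t\to c_2$, and Equation~\ref{eq:pair} becomes
\[
\{e,v_1\}=(\Gamma_2-t\Gamma_1)v_1-\Gamma_1e.
\]
If $\|e\|\to\infty$ along a subsequence, division by $R\|e\|$ yields $\{\hat e,v\}=0$ for a unit vector $\hat e\perp v$, contradicting (R3). So $e$ is bounded, and it has a subsequential limit $e_\infty$. Division by $R$ yields $\{e_\infty,v\}=(\Gamma_2-c_2\Gamma_1)v$, which proves Equation~\ref{eq:boundary}.

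Thus $Z_\infty$ is a closed subset of the Segre variety $\mathbb P^1\times\mathbb P(\cV^\CC)$. Its fibers over $\mathbb P^1$ have dimension at most one by Lemma~\ref{lem:curve}. Hence $\dim Z_\infty\le2$.
\end{proof}

\thmknown*
\begin{proof}
Let $q\in\cE_{\bm\phi}$, and put
\[
\cV_y=K(\cdot,y)\spn(\bm\phi),\qquad v_y=K(\cdot,y)\,\psi_{X\mid Y}(\cdot\mid y)\in\cV_y,\qquad\Gamma_{y,\sigma}=\sigma K(\cdot,y)-\partial_yK(\cdot,y).
\]
Lemma~\ref{lem:flux} becomes
\begin{equation}
\label{eq:v}
v_y'+(q'/q)\,v_y=\Gamma_{y,s(y)}.
\end{equation}

\emph{One value of $y$.} Let $I''$ be a rational interval with midpoint $x_*$ and closure in $I$. On the open set of $(\sigma,v)\in\R\times\cV_y$ for which $v$ has no zero on $\overline{I''}$, define
\begin{equation}
\label{eq:chart}
\tilde q(\sigma,v;x)=\exp\int_{x_*}^x\frac{\Gamma_{y,\sigma}-v'}{v}\,\mathrm dt,\qquad x\in I''.
\end{equation}
This is a chart of dimension at most $k+1$. By Equation~\ref{eq:v}, it covers $q$ if $v_y$ has no zero on $\overline{I''}$. Lemma~\ref{lem:key} provides such $y$ and $I''$, with $y$ rational. So $\dim\cE_{\bm\phi}\le k+1$.

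\emph{Two values of $y$.} Fix $y_1,y_2$ and an interval $I'$ that is rigid for $\cV_1+\cV_2$, and restrict all functions to $I'$. Let $\mathcal Z$ be the semialgebraic set of $(\sigma_1,\sigma_2,v_1,v_2)\in\R^2\times\cV_1\times\cV_2$ such that $v_1,v_2$ are independent and satisfy Equation~\ref{eq:pair} with $\Gamma_i=\Gamma_{y_i,\sigma_i}$. Each fiber over $(\sigma_1,\sigma_2)$ consists of real points of a variety $Z$ from Lemma~\ref{lem:pairs}, so its real dimension is at most $\dim Z$. By (G2), $\mathcal Z$ has dimension at most $5$, and at most $3$ if $\cV_1\cap\cV_2=\{0\}$.

Parametrize $\mathcal Z$ by finitely many cubes as in (G2). For each rational $I''$ with closure in $I'$, substitute $(\sigma_1,v_1)$ into Equation~\ref{eq:chart}, on the open part of each cube where $v_1$ has no zero on $\overline{I''}$. This gives countably many charts of dimension at most $\dim\mathcal Z$. Eliminating $q'/q$ from Equation~\ref{eq:v} at $y_1$ and $y_2$ gives Equation~\ref{eq:pair}. Hence these charts cover every $q\in\cE_{\bm\phi}$ for which $v_{y_1}$ and $v_{y_2}$ are independent on $I'$. It remains to choose $y_1,y_2,I'$ from a countable collection.

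For (i), take the data of Lemma~\ref{lem:key}. On its subinterval,
\[
0\ne\Delta W_0=\sum_{j=1}^rc_j\,(G_0W_j-G_jW_0),\qquad
\{v_{y_0},v_{y_j}\}=\frac{K(\cdot,y_0)K(\cdot,y_j)}{q}\,(G_0W_j-G_jW_0).
\]
For some $j$, the bracket therefore has no zero on some interval. Use the rational pair $(y_0,y_j)$ and a rational rigid interval inside that interval.

For (ii), use the non-resonant pair $y_1,y_2$ and one rigid interval $I'\subseteq I_1$. A nonzero member of $\cV_1\cap\cV_2$ would express $K(\cdot,y_1)/K(\cdot,y_2)$ as a quotient of members of $\spn(\bm\phi)$ on a subinterval. So this intersection is zero. Since $g_{y_i}'\ne0$ on $I'$, Equation~\ref{eq:v} shows that neither $v_{y_i}$ vanishes identically there. They are therefore independent.
\end{proof}

If $\bm\phi$ is analytic, a nonzero $v_y$ is determined on $I$ by its restriction to $I'$, and its zeros are isolated. Equation~\ref{eq:v} then determines $q'/q$ on all of $I$, as stated after Theorem~\ref{thm:known}.

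\subsection{Proofs for Section~\ref{ssec:sharp}}

\thmsharp*
\begin{proof}
With $z=e^y$, the kernel is $K=(1+x^2)\,z\,e^{-z(1+x^2)}$, and $\partial_x\partial_y\log K=-2xz$. The upper bounds follow from Theorems~\ref{thm:unknown} and~\ref{thm:known}. For the lower bounds, we choose a probability measure $\mu$ and put $P_X(\mathrm dx)\propto\mu(\mathrm dx)/(1+x^2)$. The law of $X$ given $Y=y$ is then proportional to $e^{-zx^2}\mu(\mathrm dx)$.

\emph{A formula for the backward QPE.} Let $c\ge0$ and $\alpha_j,\lambda_j>0$ for $1\le j\le k$. Let $H$ be the density of $c$ plus a sum of independent gamma variables with shapes $\alpha_j$ and rates $\lambda_j$. Its Laplace transform $\mathcal L$ satisfies
\[
\kappa(z):=-\frac{\mathcal L'(z)}{\mathcal L(z)}=c+\sum_j\frac{\alpha_j}{\lambda_j+z}.
\]
On $t>c$, consider the linear system
\begin{equation}
\label{eq:gamma}
w_j'=-\lambda_jw_j+\alpha_jh,\qquad h=\frac{w_1+\dots+w_k}{t-c}.
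\end{equation}
One solution is $w_j^*(t)=\alpha_j\int_c^te^{-\lambda_j(t-\tau)}H(\tau)\,\mathrm d\tau$ with $h=H$, because $(t-c)H$ and $\sum_jw_j^*$ both have Laplace transform $(\kappa-c)\mathcal L$. The coefficient matrix has positive off-diagonal entries, so a solution with positive components stays positive as $t$ increases. The matrix tends to $-\operatorname{diag}(\lambda)$, so all solutions decay at infinity. Every solution satisfies
\[
\partial_t\Big(e^{-zt}\sum_j\frac{w_j(t)}{\lambda_j+z}\Big)=(\kappa(z)-t)\,h(t)\,e^{-zt}.
\]

Suppose that $X^2$ has density $H$ under $\mu$. Suppose also that on $(x_0,\infty)$, where $x_0\ge\sqrt c$, the measure $\mu$ has density $2x\,h(x^2)>0$ for a solution of Equation~\ref{eq:gamma}. For $x>x_0$, we then have $1-F_{X\mid Y}=\mathcal L(z)^{-1}\int_{x^2}^\infty h(t)e^{-zt}\,\mathrm dt$. Differentiating in $y$ and using the last identity gives
\begin{equation}
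\label{eq:back}
\psi_{X\mid Y}(x\mid y)=-\sum_{j=1}^k\frac{z}{\lambda_j+z}\cdot\frac{w_j(x^2)}{2x\,h(x^2)},
\end{equation}
which has rank at most $k$.

\textbf{(i)} Let $0<c<1$ and $b\in(0,\infty)^k$ with $b_1=1$, and let $(w,h)$ be the solution with $w(1)=b$. Choose $\varepsilon>0$ with $\varepsilon b<w^*(1)$ componentwise. Positivity, applied to $w$ and $w^*-\varepsilon w$, gives $0<\varepsilon h<H$ on $[1,\infty)$. Give $\mu$ the density $2\varepsilon x\,h(x^2)$ on $x>1$, no mass on $[0,1]$, and the density $2|x|(H-\varepsilon h\bm 1_{(1,\infty)})(x^2)$ on $x<0$. Equation~\ref{eq:back} applies, so $\cE_k$ contains a multiple of
\[
x\,h(x^2)/(1+x^2).
\]
We show that these functions form a $3k$-parameter model in $(c,\alpha,\lambda,b_2,\dots,b_k)$. Proposition~\ref{prop:null}(ii) then gives $\dim\cE_k\ge3k$, as dimension ignores constant factors.

Since $h=\sum_jb_j\partial_{b_j}h$ and $b_1=1$, it suffices to show that the $3k+1$ derivatives of $h$ with respect to $(c,\alpha,\lambda,b)$ are independent at some allowed parameter. For $t>1$, the solution is analytic in $t$, in $c<1$, and in all real $\alpha,\lambda,b$. Independence is an open condition, so we may check it at the boundary value $\alpha=0$, with distinct $\lambda_j$. There $w_j=b_je^{-\lambda_j(t-1)}$. The derivatives with respect to $b_j,\lambda_j,c,\alpha_j$, multiplied by $t-c$, are respectively
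\[
e^{-\lambda_j(t-1)},\qquad-b_j(t-1)e^{-\lambda_j(t-1)},\qquad h,\qquad R_j,
\]
where $R_j'+\lambda_jR_j=h$. Take a vanishing linear combination, with coefficients $\beta_0$ on $h$ and $\beta_j$ on $R_j$. Applying $\prod_j(\partial_t+\lambda_j)^2$ gives $P(\partial_t)h=0$, where
\[
P(\zeta)=\prod_j(\zeta+\lambda_j)^2\,\Big(\beta_0+\sum_j\frac{\beta_j}{\zeta+\lambda_j}\Big).
\]
The function $h$ is meromorphic with a pole at $c$, whereas solutions of a nonzero constant-coefficient equation are entire. So $P=0$, and all the $\beta$'s vanish. The remaining $2k$ exponential polynomials are independent, which proves (i).

\textbf{(ii)} Use the same construction with one gamma variable. Then $h\propto(t-c)^{\alpha-1}e^{-\lambda t}$, and Equation~\ref{eq:back} reads
\[
\psi_{X\mid Y}(x\mid y)=-\frac{z}{2(\lambda+z)}\Big(x-\frac cx\Big).
\]
For $k\ge2$, take $\bm\phi=(x^{-1},x,x^2,\dots,x^{k-1})$. The three-parameter model from (i) lies in $\cE_{\bm\phi}$ up to constant factors. For $k=1$, take $\bm\phi=(x)$ and $c=0$, which gives the two-parameter model $x^{2\alpha-1}e^{-\lambda x^2}/(1+x^2)$. These bases are non-resonant, since $e^{-(z_1-z_2)x^2}$ is rational on no interval when $z_1\ne z_2$.

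\textbf{(iii)} Take $c=0$, $\sum_j\alpha_j=1/2$ and $\lambda_1<\dots<\lambda_k$. Rescaling the convolution integral gives $H(t)=t^{-1/2}H_1(t)$. Here $H_1(t)$ is a positive multiple of $\mathbb E\exp(-t\sum_j\lambda_jD_j)$ with $D\sim\operatorname{Dirichlet}(\alpha)$. Thus $H_1$ is entire and positive on $\R$.

For $b\in\R^k$ with $\sum_jb_j=0$, Equation~\ref{eq:gamma} has the power series solution $w=\sum_nw^{(n)}t^n$ defined by
\[
w^{(0)}=b,\qquad(n\,\mathrm{Id}-\alpha\bm1^\intercal)\,w^{(n)}=-\operatorname{diag}(\lambda)\,w^{(n-1)}\quad(n\ge1).
\]
The eigenvalues of $\alpha\bm1^\intercal$ lie in $\{0,1/2\}$, so the matrices on the left have inverses of norm $O(1/n)$, locally uniformly in $\alpha$. Hence $w$ and $h_b=t^{-1}\sum_jw_j$ are entire in $t$, analytic in $(\alpha,\lambda)$, and linear in $b$. If $h_b=0$, then $w_j=b_je^{-\lambda_jt}$ and $\sum_jw_j=0$, which forces $b=0$.

Restrict $(\alpha,\lambda)$ to a small ball and $b$ to a small ball around zero. Then $|h_b|<H$ on $(0,1]$, and $|w(1)|<w^*(1)$ componentwise. Positivity of $w^*\pm w$ extends $|h_b|<H$ to $(0,\infty)$. Let $\mu$ have the positive analytic density
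\[
H_1(x^2)+x\,h_b(x^2),\qquad\text{which equals }|x|\,(H\pm h_b)(x^2)\text{ for }\pm x>0.
\]
Then $X^2$ has density $H$. Equation~\ref{eq:back} applies on $x>0$ with $h=(H+h_b)/2$, and after reflection on $x<0$ with $h=(H-h_b)/2$. So $\psi_{X\mid Y}(x\mid\cdot)$ lies in the span of the $k$ functions $z/(\lambda_j+z)$ for $x\ne0$, and for $x=0$ by continuity. The rank on $\R^2$ is therefore at most $k$.

This analytic family has $N=(k-1)+k+(k-1)=3k-2$ parameters, and distinct parameters give non-proportional densities. Indeed, the even part of the density of $\mu$ determines $\kappa$, hence $(\alpha,\lambda)$, and the odd part then determines $b$. It follows that the family is an $N$-parameter model. To see this, choose a parameter and finitely many ratios $q_\theta(x_l)/q_\theta(0)$ so as to maximize the rank of their Jacobian. If this rank were below $N$, the constant rank theorem would give a nonconstant curve of parameters on which these ratios are constant. By maximality, every other ratio $q_\theta(x)/q_\theta(0)$ would be constant on it too, a contradiction. So the rank is $N$, which gives the required linear independence. Proposition~\ref{prop:null}(ii) completes the proof.
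\end{proof}

\section{Discussion on Graph Identifiability}

\subsection{Proofs for Section~\ref{sec:multi}}

\thmmulti*
\begin{proof}
There are finitely many pairs $(\bm S,X_i)$, so fix one. Let $X_j$ be the last child of $X_i$ in $\bm S$ in some causal order. Then $X_i$ and $X_j$ have no common child in $\bm S$. By Assumption~\ref{assum:scm}, we can fix the other coordinates of $\bm S$ so that $\partial_{x_i}u_j$ is not identically zero on the resulting plane, with coordinates $(x,y)=(x_i,x_j)$. This choice does not depend on the noise densities.

As $\bm S$ is ancestral, its density is $\prod_{X_l\in\bm S}p_{X_l\mid\bm P_l}$. On the plane, it equals $q(x)K(x,y)$, where
\[
q(x)=p_{U_i}\big(u_i(\bm p_i,x)\big)\,\partial_xu_i(\bm p_i,x),\qquad K=\prod_{X_l\in\bm S\setminus X_i}p_{X_l\mid\bm P_l}.
\]
The function $q$ is diffuse, because $u_i(\bm p_i,\cdot)$ is deterministic and injective. It is independent of $K$.

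The only factor of $K$ that involves both $x$ and $y$ is $p_{X_j\mid\bm P_j}$. If $\partial_x\partial_y\log K\equiv0$, this factor is a function of $x$ times a function of $y$. It integrates to one in $y$, so it would not depend on $x$. Neither would $F_{U_j}\circ u_j$, contrary to the choice of the plane. Thus $K$ satisfies Assumption~\ref{assum:dep} with $I=\R$.

On the plane, the $x_j$-component of $\bm\psi_{X_i\mid\bm S\setminus X_i}$ is the backward QPE of $(q,K)$. The event that it has rank at most $k$ is measurable, since by continuity it is the vanishing of all $(k+1)\times(k+1)$ minors at rational points. Given $K$, this event has probability zero by Theorem~\ref{thm:unknown} and Proposition~\ref{prop:null}(i). Fubini's theorem and a union over $k$ finish the proof.
\end{proof}

\cordag*
\begin{proof}
Work on the event of Theorem~\ref{thm:multi}. In a causal order, the law of each variable given its predecessors is its law given its parents. Its QPE thus has finite rank, and by Assumption~\ref{assum:scm} the components that are not identically zero are exactly those of its parents.

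Conversely, take an order in which all ranks are finite. Its last variable has no child, by Theorem~\ref{thm:multi}. Removing that variable leaves an ancestral set, and induction shows that the order is causal. This proves (i).

For (ii), take a causal order of the competing SCM. All ranks are finite in this order, so it is also a causal order of $\mathcal G$. In both models, the parents of each variable are given by the nonzero components of the same QPE. Hence the graphs coincide.
\end{proof}

\end{document}
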